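# A Direct Completeness Proof for the Logic of Ordinary Discourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooper's Logic of Ordinary Discourse (OL) is a three-valued connexive logic that is not closed under substitution. Greati, Marcelino and Rivieccio gave modular Hilbert-style calculi for OL and for its structural companion sOL. Their analytic multiple-conclusion calculi cover all fragments and expansions with negation. Their single-conclusion calculi cover those that also have implication, conjunction or disjunction. We give a short, self-contained proof of these results, for the same calculi and signatures. Each completeness theorem follows by applying one lemma to a maximal member of a finite family of sets. The proof treats OL and sOL together, and uses neither the axiomatization theorem for monadic matrices nor the Shoesmith–Smiley translation theorems. We also give an explicit discriminator term for Cooper's algebra.

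## 1 Introduction

Classical logic counts a conditional with a false antecedent as true. W. S. Cooper's *Logic of Ordinary Discourse* OL [3] instead gives it a third value $\tfrac12$, which is designated along with $1$ (Figure 1). Cooper allows propositional variables to take only the values $0$ and $1$. Dropping this restriction yields the structural companion sOL.

$$
\begin{array}{c|ccc}\land&0&\frac12&1\\\hline 0&0&0&0\\ \frac12&0&\frac12&1\\ 1&0&1&1\end{array}\qquad
\begin{array}{c|ccc}\lor&0&\frac12&1\\\hline 0&0&0&1\\ \frac12&0&\frac12&1\\ 1&1&1&1\end{array}\qquad
\begin{array}{c|ccc}\to&0&\frac12&1\\\hline 0&\frac12&\frac12&\frac12\\ \frac12&0&\frac12&1\\ 1&0&\frac12&1\end{array}\qquad
\begin{array}{c|c}&\neg\\\hline 0&1\\ \frac12&\frac12\\ 1&0\end{array}
$$

*Figure 1: Cooper's connectives.*

Both logics validate Aristotle's thesis $\neg(\neg\varphi\to\varphi)$, so neither is contained in classical logic. Two other features complicate their axiomatization. Disjunction introduction fails, since $\tfrac12\lor0=0$. Moreover, OL is not structural: $q$ follows from $p,\neg p$, but not from $p\to p,\neg(p\to p)$.

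The main result of Greati, Marcelino and Rivieccio [7, Thms. 2, 3, 5–7] axiomatizes both logics over any signature containing $\neg$, with arbitrary three-valued connectives allowed. It provides:

1. a modular and analytic multiple-conclusion calculus;
2. a single-conclusion calculus based on $\to$, when $\to$ is present;
3. a single-conclusion calculus based on a derived disjunction, when $\land$ or $\lor$ is present.

Their proof has several layers. Item 1 for sOL comes from the general procedure that generates and then streamlines calculi for monadic matrices [2, 6]. The completeness argument behind that procedure is then adapted to OL. Items 2 and 3 come from two translation results of Shoesmith and Smiley [9, Thm. 5.37, Lem. 19.20]. For OL these must be extended to non-structural rules, a step that [7] states without proof.

We prove all three items directly from one lemma (Section 3). The only outside facts needed are the compactness of a product of finite sets and the ordinary deduction theorem. The lemma is the countermodel construction of [2, 6], reduced to what these matrices require. It reads a value as a pair of truth and falsity conditions, in the manner of Dunn [4]. On this reading the rules for each of Cooper's binary connectives amount to two biconditionals, so there is no need to generate or streamline them.

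The main saving is in item 3. The customary treatment of such calculi (see, e.g., [5]) shows that they allow reasoning by cases. This takes an induction on derivations, for which one must derive a disjunctive version of every rule, including the rules governing the disjunction itself. We avoid that step by fixing the premises and enlarging the *conclusion*, as one does when building a prime ideal. Only two five-step derivations remain, of a kind familiar from Shoenfield's proof of the tautology theorem [8, Sec. 3.1].

Section 4, which is independent of the completeness proofs, recovers the algebraic theorems of [7] from explicit terms. Section 5 mentions some further questions.

## 2 Logical preliminaries

Fix a signature $\Sigma$ with $\neg\in\Sigma$ and a countably infinite set $P$ of variables. Fix also an *OL-matrix* over $\Sigma$. This is a $\Sigma$-algebra on $O_3=\{0,\tfrac12,1\}$, with designated values $\tfrac12$ and $1$, in which those of $\neg,\land,\lor,\to$ that belong to $\Sigma$ are interpreted as in Figure 1. The other connectives have arbitrary finitary interpretations. A *valuation* is a homomorphism from the formula algebra into this algebra.

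We treat two cases at once. In the *structural case* (sOL) every valuation is *admissible*. In the *bivalent case* (OL) the admissible valuations are those that map $P$ into $\{0,1\}$. We write $\Phi\models\Psi$ if every admissible valuation that designates all members of $\Phi$ designates some member of $\Psi$. The single-conclusion logic is the restriction of $\models$ to singletons $\Psi$.

A *rule* has the form $\varphi_1,\dots,\varphi_m\,/\,\psi_1,\dots,\psi_n$, with $m,n\ge0$. Its *instances* are its images under substitutions. If the rule is marked $[p]$, only substitutions fixing the variable $p$ are allowed. A set $X$ of formulas *violates* an instance if it contains all its premises and none of its conclusions.

A *proof* of $(\Phi,\Psi)$ in a multiple-conclusion calculus is a finite tree whose root is labelled $\Phi$. At an inner node labelled $X$ one applies an instance whose premises lie in $X$. The node has a child labelled $X\cup\{\psi\}$ for each conclusion $\psi$, or one child labelled $\star$ if there is no conclusion. Each leaf is labelled by $\star$ or by a set meeting $\Psi$. Single-conclusion calculi have the usual linear derivations.

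Given $(\Phi,\Psi)$, let $\Lambda$ be the set of subformulas of $\Phi\cup\Psi$, and put
$$S=S(\Phi,\Psi):=\Lambda\cup\{\neg\varphi:\varphi\in\Lambda\}.$$
A calculus is *$\{p,\neg p\}$-analytic* if every provable pair $(\Phi,\Psi)$ has a proof using only formulas in $S(\Phi,\Psi)$.

The admissible valuations form a compact space, $O_3^P$ or $\{0,1\}^P$, in which those designating a given formula form a clopen set. Hence $\Phi\models\Psi$ implies $\Phi_0\models\Psi_0$ for some finite $\Phi_0\subseteq\Phi$ and $\Psi_0\subseteq\Psi$. Provability, including provability within $S$, persists when $\Phi$ and $\Psi$ are enlarged. **In proving completeness and analyticity we may therefore assume that $\Phi$, $\Psi$ and $S$ are finite.**

## 3 Hilbert-style axiomatizations for sOL and OL

### 3.1 Multiple-conclusion

Figure 2 lists the rules of [7], with their original numbering. In each column, $\chi$ abbreviates the compound formula in the heading.

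| | $\mathsf R_\neg$ | $\mathsf R_\to$, $\chi=p\to q$ | $\mathsf R_\land$, $\chi=p\land q$ | $\mathsf R_\lor$, $\chi=p\lor q$ |
|---|---|---|---|---|
| 1 | $p\,/\,\neg\neg p$ | $p,\chi\,/\,q$ | $\chi\,/\,p$ | $\varnothing\,/\,\neg p,\chi$ |
| 2 | $\neg\neg p\,/\,p$ | $q\,/\,\chi$ | $\chi\,/\,q$ | $\varnothing\,/\,\neg q,\chi$ |
| 3 | $\varnothing\,/\,p,\neg p$ | $\varnothing\,/\,p,\chi$ | $p,q\,/\,\chi$ | $\neg\chi\,/\,\neg p$ |
| 4 | | $p,\neg\chi\,/\,\neg q$ | $\chi,\neg\chi\,/\,\neg p$ | $\neg\chi\,/\,\neg q$ |
| 5 | | $\neg q\,/\,\neg\chi$ | $\chi,\neg\chi\,/\,\neg q$ | $\chi,\neg\chi\,/\,p$ |
| 6 | | $\varnothing\,/\,p,\neg\chi$ | $\neg p,\neg q\,/\,\neg\chi$ | $\chi,\neg\chi\,/\,q$ |
| 7 | | | $p\,/\,\chi,\neg q$ | $\neg p,\neg q\,/\,\neg\chi$ |
| 8 | | | $q\,/\,\chi,\neg p$ | $\neg p,\chi\,/\,q$ |
| 9 | | | | $\neg q,\chi\,/\,p$ |
| 10 | | | | $\chi\,/\,p,q$ |
| 11 | | | | $p,q\,/\,\chi$ |

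*Figure 2: The multiple-conclusion rules.*

For connectives other than $\neg$, we need just one property of the rules.

**Definition 1.** Let $c\ne\neg$ be a $k$-ary connective and let $\chi=c(p_1,\dots,p_k)$. Given any map $w\colon\{p_1,\dots,p_k,\chi\}\to O_3$ and any $\alpha$ in its domain, say that

- $\alpha$ *holds* if $w(\alpha)\ne0$;
- $\neg\alpha$ *holds* if $w(\alpha)\neq1$.

A rule made up of these formulas *holds* if some premise fails or some conclusion holds. A finite set of such rules *describes* $c$ if, for every $w$, all its rules hold exactly when $w(\chi)=c(w(p_1),\dots,w(p_k))$.

Every connective $c\neq\neg$ has a describing set. For each $w$ that disagrees with the table of $c$, form one rule by treating every $\alpha$ in the domain of $w$ as follows:

- if $w(\alpha)=0$, make $\alpha$ a conclusion;
- if $w(\alpha)=\tfrac12$, make $\alpha$ and $\neg\alpha$ premises;
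- if $w(\alpha)=1$, make $\alpha$ a premise and $\neg\alpha$ a conclusion.

This rule fails at $w$ and nowhere else. These are the rules generated from the separators $p,\neg p$ by the procedure of [2, 6], which [7] uses for additional connectives. Streamlining them by overlap, dilution and cut does not change the maps at which they all hold, so streamlined sets also describe $c$.

**Lemma 1.** *The sets $\mathsf R_\to$, $\mathsf R_\land$ and $\mathsf R_\lor$ describe their connectives.*

*Proof.* For $\to$, rules 1–3 say that $\chi$ holds iff $p$ fails or $q$ holds. Rules 4–6 say that $\neg\chi$ holds iff $p$ fails or $\neg q$ holds. Together they say that $w(\chi)$ is $\tfrac12$ if $w(p)=0$, and is $w(q)$ otherwise.

For $\land$, rules 1–3 say that $w(\chi)=0$ iff some argument has value $0$. Given this, rules 4–6 say that $w(\chi)=\tfrac12$ iff both arguments have value $\tfrac12$. This is the table of $\land$. Rules 7 and 8 follow from rule 3, since each variable or its negation holds.

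For $\lor$, rules 3, 4, 7 say that $w(\chi)=1$ iff some argument has value $1$. Given this, rules 5, 6, 11 say that $w(\chi)=\tfrac12$ iff both arguments have value $\tfrac12$. This is the table of $\lor$. The table satisfies rules 1–2 because $1$ is absorbing, and rules 8–10 because $x\lor0=0\lor x=0$ for $x\ne1$. ∎

From now on, $\mathsf R_\neg$ is as in Figure 2 and $\mathsf R_c$ is any describing set for each other $c\in\Sigma$. In the structural case put $\mathsf R:=\bigcup_{c\in\Sigma}\mathsf R_c$. In the bivalent case let $\mathsf R$ also contain the rules
$$p,\neg p\,/\,\varnothing\quad[p]\qquad(p\in P).$$
All instances of rules of $\mathsf R$ are valid for $\models$. This follows from Figure 1 for $\mathsf R_\neg$, from Definition 1 for the other $\mathsf R_c$, and from bivalence for the marked rules.

**Lemma 2.** *Let $\Phi\models\Psi$ and $S=S(\Phi,\Psi)$. Every $X$ with $\Phi\subseteq X\subseteq S\setminus\Psi$ violates an instance of a rule of $\mathsf R$ whose formulas all lie in $S$.*

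*Proof.* Suppose that $X$ violates no such instance. By rule 3 of $\mathsf R_\neg$, it contains $\varphi$ or $\neg\varphi$ for each $\varphi\in\Lambda$. So there is a unique $w\colon\Lambda\to O_3$ such that
$$\varphi\in X\iff w(\varphi)\ne0,\qquad\quad\neg\varphi\in X\iff w(\varphi)\ne1.$$

If $\neg\varphi\in\Lambda$, then $w(\neg\varphi)\neq0$ iff $w(\varphi)\ne1$. By rules 1–2 of $\mathsf R_\neg$, also $w(\neg\varphi)\ne1$ iff $w(\varphi)\ne0$. Thus $w(\neg\varphi)=\neg w(\varphi)$.

If $\varphi=c(\varphi_1,\dots,\varphi_k)\in\Lambda$ with $c\ne\neg$, then substituting $\varphi_i$ for $p_i$ in $\mathsf R_c$ gives instances within $S$. As none is violated, the rules of $\mathsf R_c$ hold under the map $p_i\mapsto w(\varphi_i)$, $\chi\mapsto w(\varphi)$. Thus $w(\varphi)=c(w(\varphi_1),\dots,w(\varphi_k))$.

It follows that $w$ extends to a valuation, which we take to be $0$ on the variables outside $\Lambda$. This valuation is admissible, since in the bivalent case the marked rules exclude $w(p)=\tfrac12$. It designates all of $\Phi$ and none of $\Psi$, a contradiction. ∎

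**Theorem 3** ([7, Thms. 2 and 3]). *Let $\neg\in\Sigma$. In both the structural and the bivalent case, $\mathsf R$ axiomatizes $\models$ and is $\{p,\neg p\}$-analytic.*

*Proof.* For soundness, take a proof of $(\Phi,\Psi)$ and an admissible valuation designating $\Phi$. Since all instances are valid, we can follow designated labels from the root to a leaf, and that leaf meets $\Psi$.

Conversely, suppose that $\Phi\models\Psi$ but $(\Phi,\Psi)$ has no proof within the finite set $S$. Choose a maximal $X$ with $\Phi\subseteq X\subseteq S$ such that $(X,\Psi)$ has no proof within $S$. Then $X\cap\Psi=\varnothing$, so Lemma 2 gives a violated instance, with conclusions $\psi_1,\dots,\psi_n\in S\setminus X$. By maximality, each $(X\cup\{\psi_j\},\Psi)$ has a proof within $S$. Attaching these proofs to a root labelled $X$, or attaching $\star$ if $n=0$, proves $(X,\Psi)$ within $S$. This is a contradiction. ∎

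**Remark 1.** The proof of Lemma 1 shows that six rules describe each of $\to,\land,\lor$. Rules 7, 8 of $\mathsf R_\land$ and rules 1, 2, 8, 9, 10 of $\mathsf R_\lor$ may therefore be deleted, both in Theorem 3 and in the theorems below.

### 3.2 Single-conclusion

We recall the two calculi used in [7], which originate in [9]. Each replaces a rule
$$\mathsf r=\varphi_1,\dots,\varphi_m\,/\,\psi_1,\dots,\psi_n$$
of $\mathsf R$ by a single-conclusion rule, using a variable $p_0$ that does not occur in $\mathsf r$. Any mark $[p]$ is retained. Thus every instance of $\mathsf r$ gives an instance of the new rule, with any formula we like in place of $p_0$.

**Definition 2.** For ${\to}\in\Sigma$, the calculus $\mathsf R^\to$ consists of modus ponens, the axioms $p\to(q\to p)$ and $(p\to(q\to r))\to((p\to q)\to(p\to r))$, and for each $\mathsf r\in\mathsf R$ the axiom
$$\mathsf r^\to:\quad\varphi_1\to\cdots\to\varphi_m\to(\psi_1\to p_0)\to\cdots\to(\psi_n\to p_0)\to p_0,$$
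bracketed to the right.

**Theorem 4** ([7, Thms. 5 and 7]). *Let $\{\neg,\to\}\subseteq\Sigma$. In both cases, $\gamma$ is derivable from $\Phi$ in $\mathsf R^\to$ iff $\Phi\models\gamma$.*

*Proof.* The value $x\to y$ is undesignated exactly when $x$ is designated and $y$ is not. So modus ponens and the first two axioms are sound. An admissible valuation refuting an instance of $\mathsf r^\to$ would refute the corresponding instance of $\mathsf r$, so $\mathsf r^\to$ is sound too.

Write $\vdash$ for derivability in $\mathsf R^\to$. It satisfies the deduction theorem, because the first two axioms are present and modus ponens is the only rule with premises.

Suppose that $\Phi\models\gamma$ and $\Phi\nvdash\gamma$, with $S=S(\Phi,\{\gamma\})$ finite. Choose a maximal $X$ with $\Phi\subseteq X\subseteq S$ and $X\nvdash\gamma$. Lemma 2 gives an instance of some $\mathsf r$ with premises in $X$ and conclusions $\psi_j\in S\setminus X$. By maximality $X,\psi_j\vdash\gamma$, so $X\vdash\psi_j\to\gamma$ for each $j$. Now $\mathsf r^\to$, with $\gamma$ for $p_0$, yields $X\vdash\gamma$, a contradiction. ∎

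**Definition 3.** For a primitive or derived binary connective $\oplus$, the calculus $\mathsf R^\oplus$ has the rules of *contraction*, *expansion*, *commutation* and *association*:
$$\frac{p\oplus p}{p}\qquad\frac{p}{p\oplus q}\qquad\frac{p\oplus q}{q\oplus p}\qquad\frac{p\oplus(q\oplus r)}{(p\oplus q)\oplus r}.$$
It also has a rule $\mathsf r^\oplus$ for each $\mathsf r\in\mathsf R$. Writing $\bigoplus_j\psi_j$ for $\psi_1\oplus(\psi_2\oplus(\cdots\oplus\psi_n))$, this rule is
$$\frac{\varnothing}{\bigoplus_j\psi_j}\ \ (m=0),\qquad
\frac{\varphi_1\oplus p_0,\dots,\varphi_m\oplus p_0}{p_0}\ \ (n=0),\qquad
\frac{\varphi_1\oplus p_0,\dots,\varphi_m\oplus p_0}{(\bigoplus_j\psi_j)\oplus p_0}\ \ (m,n>0).$$
The case $m=n=0$ does not arise, as $\mathsf R$ is sound.

**Theorem 5.** *Let $\neg\in\Sigma$, and suppose that in the matrix $x\oplus y=0$ iff $x=y=0$. In both cases, $\gamma$ is derivable from $\Phi$ in $\mathsf R^\oplus$ iff $\Phi\models\gamma$.*

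*Proof.* The value $x\oplus y$ is designated iff $x$ or $y$ is. So the first four rules are sound, and each $\mathsf r^\oplus$ is sound because $\mathsf r$ is.

Write $\vdash$ for derivability in $\mathsf R^\oplus$. We need two derived rules:
$$\text{(A)}\quad(\alpha\oplus\theta)\oplus\delta\vdash\alpha\oplus(\theta\oplus\delta),\qquad\qquad\text{(B)}\quad\alpha\oplus\delta\vdash\alpha\oplus(\theta\oplus\delta).$$
Each premise yields $(\delta\oplus\alpha)\oplus\theta$, by commutation followed by association for (A) or by expansion for (B). Commutation, association and commutation then give $\theta\oplus(\delta\oplus\alpha)$, $(\theta\oplus\delta)\oplus\alpha$ and $\alpha\oplus(\theta\oplus\delta)$.

Suppose that $\Phi\models\gamma$ and $\Phi\nvdash\gamma$, with $S=S(\Phi,\{\gamma\})$ finite. A *tail* is a formula $\theta_k\oplus(\cdots\oplus(\theta_1\oplus\gamma))$ with $k\ge0$; in particular, $\gamma$ is a tail. For a tail $\delta$, put
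$$Y_\delta:=\{\alpha:\Phi\vdash\alpha\oplus\delta\}.$$
Among the tails with $\Phi\nvdash\delta$, choose one for which $X:=Y_\delta\cap S$ is maximal. Then
$$\text{if }\psi\in S\setminus X\text{ and }\psi\oplus\theta\in Y_\delta,\text{ then }\theta\in Y_\delta.\tag{$*$}$$
Indeed, $Y_{\theta\oplus\delta}$ includes $X$ by (B) and contains $\psi$ by (A). By maximality, the tail $\theta\oplus\delta$ must be derivable from $\Phi$.

Expansion gives $\Phi\subseteq X$. Also $\gamma\notin X$: from $\gamma\oplus\delta$ we would obtain $\delta\oplus\gamma$, then $\delta\oplus\delta$ by $k$ uses of (B), and then $\delta$. So Lemma 2 gives an instance of some $\mathsf r$ with premises in $X$ and conclusions $\psi_1,\dots,\psi_n\in S\setminus X$.

Apply $\mathsf r^\oplus$ with $\delta$ for $p_0$. If $n=0$ we get $\Phi\vdash\delta$, a contradiction. Otherwise we get $\bigoplus_j\psi_j\in Y_\delta$, after one expansion if $m=0$. Removing $\psi_1,\dots,\psi_{n-1}$ in turn by $(*)$ leaves $\psi_n\in Y_\delta\cap S=X$, again a contradiction. ∎

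It remains to check the particular disjunction used in [7]. It is defined by
$$x\Rightarrow y:=\neg x\lor y,\qquad x\curlyvee y:=(x\Rightarrow y)\Rightarrow((y\Rightarrow x)\Rightarrow x).$$
If $\Sigma$ contains $\land$ but not $\lor$, read $x\lor y$ as $\neg(\neg x\land\neg y)$, which has the same table.

**Theorem 6** ([7, Thms. 6 and 7]). *Let $\{\neg,\land\}\subseteq\Sigma$ or $\{\neg,\lor\}\subseteq\Sigma$. In both cases, $\gamma$ is derivable from $\Phi$ in $\mathsf R^\curlyvee$ iff $\Phi\models\gamma$.*

*Proof.* In the order $0<\tfrac12<1$, the value $x\Rightarrow y$ is $0$ if $x>y$ and $1$ if $x<y$. Moreover $0\Rightarrow z=1$ and $z\Rightarrow1=1$ for all $z$. Hence $x\curlyvee y=1$ whenever $x\neq y$. The three remaining cases give $x\curlyvee x=x$, so Theorem 5 applies. ∎

**Remark 2.** The same proof covers signatures that contain $\neg$ and have $\Rightarrow$ as a primitive, as in [7, Remark 2].

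## 4 Algebraic semantics

Let $\mathbf O_3=\langle O_3;\land,\lor,\to,\neg\rangle$, let $\mathbb{OL}$ be the quasi-variety it generates, and put
$$e(x,y):=(x\Rightarrow y)\land(y\Rightarrow x).$$
Then $e(x,y)=0$ for $x\ne y$, while $e(0,0)=e(1,1)=1$ and $e(\tfrac12,\tfrac12)=\tfrac12$.

**Algebraizability of sOL.** In $\mathbf O_3$, a value $x$ is designated iff $x=(x\Rightarrow x)$. Also, $x=y$ iff both $x\Rightarrow y$ and $y\Rightarrow x$ are designated. As observed in [7, Thm. 8], these two facts make sOL algebraizable with equivalent semantics $\mathbb{OL}$.

**Algebraic counterpart of sOL.** The next theorem is proved in [7] through a definable lattice, a Maltsev term and Pixley's characterization of quasi-primality. We write down the required terms instead, using that $\tfrac12$ is the unit of $\land$.

**Theorem 7** ([7, Thm. 10]). *The algebra $\mathbf O_3$ is quasi-primal, that is, its ternary discriminator is a term operation. The class $\mathbb{OL}$ is an arithmetical discriminator variety. Adding either $0$ or $1$ as a constant makes $\mathbf O_3$ primal.*

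*Proof.* Put
$$t(x,y,z):=(e(x,y)\to z)\land(\neg e(x,y)\to x).$$
If $x\ne y$, the conjuncts are $\tfrac12$ and $x$, so $t=x$. If $x=y$, they are $z$ and $\tfrac12$, so $t=z$. Thus $t$ is the discriminator. A finite algebra $\mathbf A$ with a discriminator term generates an arithmetical variety, and this variety equals $ISP(\mathbf A)$ [1, Thm. IV.9.4]. This gives the second claim.

Either of the constants $0,1$ defines the other by negation, and $\tfrac12=0\to0$. Every $f\colon O_3^n\to O_3$ with $n\geq1$ is then given by
$$f(\bar x)=\bigwedge_{\bar a\in O_3^n}\Big(\big(e(x_1,a_1)\land\dots\land e(x_n,a_n)\big)\to f(\bar a)\Big),$$
since the conjunct with $\bar a=\bar x$ equals $f(\bar x)$ and all the others equal $\tfrac12$. ∎

## 5 Future work

Two questions lie outside the scope of the argument above.

1. Lemma 2 uses negation to tell $\tfrac12$ from $1$. Like the corresponding theorems of [7], our results leave out the negation-free fragments. One may ask for an equally short treatment of, for example, the $\{\Rightarrow\}$-fragment.

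2. We have not studied the length of derivations. It would be useful to compare $\mathsf R$, $\mathsf R^\to$ and $\mathsf R^\curlyvee$ in this respect, and to measure the effect on proof search of deleting the seven rules in Remark 1.
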